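# Converse theorems for error bounds of convex inclusions: Slater points, bounded multipliers and recession cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Deng gave several sufficient conditions for error bounds for a convex inclusion $h(x)\in C$. We determine how far their hypotheses can be weakened. First, let $y$ be a point of a closed convex set $C$ in a Banach space. Every continuous affine map taking the value $y$ yields an error bound on bounded sets if and only if each truncation of $C$ by a ball about $y$ is the intersection of a polyhedron with a closed convex neighborhood of $y$. Thus the partially polyhedral Slater condition, imposed on bounded sets, is necessary as well as sufficient. In $\mathbb R^m$ it is enough to test maps of $m-1$ variables, and for $m\ge3$ fewer variables do not suffice. Second, we characterize the sets $C\subset\mathbb R^m$ for which multipliers admit locally uniform bounds without a constraint qualification. Third, in finite dimensions we list the pairs, consisting of a linear map and a recession cone, that force local error bounds to be global. For every other pair we construct strictly feasible inclusions whose error bound constants exceed any prescribed sublinear function along a sequence of radii.

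**Keywords** Convex inclusion · Error bounds · Slater condition · Weak sharp minima · Recession cone

**Mathematics Subject Classification** 90C25 · 90C31 · 49J52

## 1 Introduction

Let $X$ be a normed linear space, $Y$ a Banach space, and $C\subset Y$ a non-empty closed convex set with recession cone $C^\infty$. A *convex inclusion* is a constraint
$$h(x)\in C \tag{1}$$
in which $h\colon X\to Y$ satisfies
$$h((1-\lambda)x+\lambda x')-(1-\lambda)h(x)-\lambda h(x')\in C^\infty\qquad \forall\, x,x'\in X,\ \lambda\in[0,1]. \tag{2}$$
It is *affine* if $h(x)=Ax+b$ with $A$ linear and continuous. Its solution set $\Sigma$ is always assumed non-empty. We study the estimate
$$\alpha\operatorname{dist}(x\mid\Sigma)\le\operatorname{dist}(h(x)\mid C),\qquad \alpha>0. \tag{3}$$
There is a *local error bound* at $\bar x\in\Sigma$ if (3) holds near $\bar x$, and a *global error bound* if it holds on $X$. There is a *bounded error bound* if (3) holds on each ball, with $\alpha$ depending on the ball. For $X=\mathbb R^n$ and continuous $h$, compactness shows that a bounded error bound is the same as a local error bound at every solution.

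Burke and Deng [4] characterized these properties by conditions on normal cones. They then gave verifiable hypotheses of three kinds, each using only part of the data. We ask for the weakest hypothesis of each kind.

*One value of $h$.* In finite dimensions, a continuously differentiable inclusion has a bounded error bound if $h$ takes a value $y\in\operatorname{ri}C$ [4, Theorem 4]. For affine $h$ it is enough that $C=P\cap D$, with $P$ polyhedral, $D$ closed and convex, and $y\in P\cap\operatorname{ri}D$. This partially polyhedral condition comes from duality theory [18, Sect. 20], and is used for error bounds in [1, 5, 14]. Our main result, Theorem 2, shows that no other property of the pair $(C,y)$ does better. If $y$ guarantees a bounded error bound for all affine maps, then every truncation of $C$ about $y$ has such a decomposition. This holds in every Banach space $Y$. Theorem 3 gives the exact condition for nonlinear maps that are bounded on bounded sets.

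*The set $C$ alone.* For polyhedral $C\subset\mathbb R^m$ and continuously differentiable $h$, multipliers can be chosen locally uniformly bounded whenever they exist [4, Proposition 1]. This is how the theorems of Hoffman [9] and Li [13] are derived in [4]. Theorem 4 identifies all sets in $\mathbb R^m$ with this property. They include every smooth convex body and every planar closed convex set.

*The map $A$ and the cone $C^\infty$.* In finite dimensions, local error bounds for an affine inclusion are global if $\operatorname{Ran}A+C^\infty=Y$ or $\operatorname{Ran}A\cap C^\infty=\{0\}$ [4, Theorem 5 and Proposition 3]. The second condition is offered in [4] as a partial result, with the suggestion that a simple geometric criterion should exist. Theorem 5 shows that, after removing lineality and the case of one variable, these two conditions exhaust what $A$ and $C^\infty$ can guarantee for general convex sets. This remains true under the Slater condition. Further global results that use more of the data, or that assume $C$ is a cone, appear in [8, 10, 12, 19].

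The closest earlier converses known to us are those of Mirkil [16] and Klee [11], which recognize polyhedra from their projections. In Theorem 2 the set need not be polyhedral, and its polyhedral part has to be recovered. We do this through the accumulation of extreme points of a polar set, a device familiar from the theory of polyhedral norms [6, 7].

Section 2 collects the known results that we need. Section 3 treats the three questions in turn.

We write $\mathbb B$ for the closed unit ball of any space, and give $\mathbb R^n$ the Euclidean norm. The tangent and normal cones to $C$ at $z$ are $T_C(z)$ and $N_C(z)$. The polar of $S$ is $S^\circ=\{v\mid\langle v,z\rangle\le1\ \forall z\in S\}$. A set is *polyhedral* if it is the intersection of finitely many closed half-spaces.

## 2 Sufficient conditions and weak sharp minima

By [4, Lemma 2], condition (2) implies that the residual
$$f(x)=\operatorname{dist}(h(x)\mid C)$$
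is convex. It also implies that $\langle w,h(\cdot)\rangle$ is convex whenever $w\in Y^*$ is bounded above on $C$.

For differentiable $h\colon\mathbb R^n\to\mathbb R^m$ and $x\in\Sigma$, consider the *Abadie constraint qualification*
$$N_\Sigma(x)=h'(x)^*N_C(h(x)) \tag{4}$$
and the *multiplier bound*
$$\alpha\mathbb B\cap h'(x)^*N_C(h(x))\subset h'(x)^*\big(\mathbb B\cap N_C(h(x))\big). \tag{5}$$
The inclusion $\supset$ in (4) always holds. Condition (5) says that each $p\in h'(x)^*N_C(h(x))$ equals $h'(x)^*w$ for some $w\in N_C(h(x))$ with $\alpha\|w\|\le\|p\|$.

**Theorem 1** [4, Theorems 2 and 5, Proposition 3] *Let $h\colon\mathbb R^n\to\mathbb R^m$ be differentiable and satisfy (2).*

(A) *A local error bound holds at $\bar x\in\Sigma$ if and only if, for some $\alpha>0$, conditions (4) and (5) hold at all $x\in\Sigma$ near $\bar x$.*

(B) *If $h(x)=Ax+b$ and $\operatorname{Ran}A+C^\infty=\mathbb R^m$, then a global error bound holds.*

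(C) *If $h(x)=Ax+b$ and $\operatorname{Ran}A\cap C^\infty=\{0\}$, then a local error bound at every solution implies a global error bound.*

Part (B) is due to Burke and Tseng [5].

**Definition 1** A point $y\in C$ is a *partially polyhedral Slater point* of $C$ if for each $r>0$ there are a polyhedral set $P$ and a closed convex set $D$ with
$$C\cap(y+r\mathbb B)=P\cap D,\qquad y\in\operatorname{int}D. \tag{6}$$

In finite dimensions one may equally ask that $y\in\operatorname{ri}D$, since the affine hull of $D$ can be absorbed into $P$. The sufficiency of Definition 1 follows from the standard arguments of Hoffman [9] and Robinson [17]; compare [1, Corollary 3]. We prove it in the generality required here.

**Lemma 1** *Let $y\in h(X)$ be a partially polyhedral Slater point of $C$. Suppose that $h$ satisfies (2) and is bounded on bounded sets, and that $\langle g,h(\cdot)\rangle$ is affine for every $g\in N_C(y)$. Then (1) has a bounded error bound.*

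*Proof* Translate so that $y=0=h(0)$. Fix $\rho>0$, choose $r>2\sup_{3\rho\mathbb B}\|h\|$, and take $P,D$ as in (6). Move the inequalities of $P$ that are inactive at $0$ into $D$. Then
$$P=\{z\mid\langle g_i,z\rangle\le0,\ i=1,\dots,l\}$$
with $g_i\in N_C(0)$, and $\delta\mathbb B\subset D$ for some $\delta>0$.

The functions $\langle g_i,h(\cdot)\rangle$ are linear, continuous, and at most $\|g_i\|f$. Apply Hoffman's theorem in the quotient of $X$ by their common kernel. It gives $\kappa$ such that, for each $x\in\rho\mathbb B$, there is $x'\in3\rho\mathbb B$ with
$$h(x')\in P,\qquad\|x-x'\|\le\kappa f(x).$$

Put $z=h(x')$. Since $\|z\|<r/2$ and $0\in C$, we have $\operatorname{dist}(z\mid D)\le f(x')$. For $s>f(x')$ choose $c\in D$ with $\|z-c\|<s$. Then
$$\frac{\delta}{\delta+s}\,z=\frac{\delta}{\delta+s}\,c+\frac{s}{\delta+s}\cdot\frac{\delta(z-c)}{s}\in D.$$
Letting $s\downarrow f(x')$ gives $\lambda z\in P\cap D\subset C$ for $\lambda=\delta/(\delta+f(x'))$. By (2), $h(\lambda x')\in\lambda z+C^\infty\subset C$. Hence
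$$\operatorname{dist}(x\mid\Sigma)\le\kappa f(x)+\delta^{-1}\|x'\|f(x'). \tag{7}$$
The convex function $f$ is bounded on bounded sets, so it has a Lipschitz constant $\ell$ on $3\rho\mathbb B$. Thus $f(x')\le(1+\ell\kappa)f(x)$, and the result follows. □

For $g\in N_C(y)$, let $F_g=\{z\in C\mid\langle g,z\rangle=\langle g,y\rangle\}$. We call $g$ *sharp* if for each $r>0$ there is $\alpha>0$ with
$$\alpha\operatorname{dist}(z\mid F_g)\le\langle g,y-z\rangle\qquad\forall\,z\in C\cap(y+r\mathbb B). \tag{8}$$
In the terminology of [3], $F_g$ is then a set of boundedly weak sharp minima for $-g$ over $C$.

## 3 Converse theorems for convex inclusions

### 3.1 The weakest Slater condition

**Theorem 2** *Let $C$ be a closed convex subset of a Banach space $Y$, and let $y\in C$. The following statements are equivalent.*

1. *Every affine inclusion (1) with $y\in h(X)$, on any normed space $X$, has a bounded error bound.*
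2. *Every $g\in N_C(y)$ is sharp, and $y+(V\cap\epsilon\mathbb B)\subset C$ for some $\epsilon>0$ and some closed subspace $V$ of finite codimension.*
3. *The point $y$ is a partially polyhedral Slater point of $C$.*

*If $Y=\mathbb R^m$, they are also equivalent to the following.*

4. *Every affine inclusion with $X=\mathbb R^{m-1}$ and $y\in h(X)$ has a local error bound at each solution.*

*Remark 1* For $Y=\mathbb R^m$ one may take $V=\{0\}$. The decompositions (6) then exist exactly when every linear function minimized over $C$ at $y$ has boundedly weak sharp minima.

*Proof* Lemma 1 gives 3 ⇒ 1.

1 ⇒ 2: Assume $y=0$. Let $g\in N_C(0)$ have norm one, and let $h$ be the embedding of $\operatorname{Nul}g$ in $Y$. Then $\Sigma=F_g$. Given $z\in C\cap r\mathbb B$, choose $x\in\operatorname{Nul}g$ with $\|x-z\|\le2|\langle g,z\rangle|$. If (3) holds on $3r\mathbb B$ with modulus $\alpha$, then
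$$\operatorname{dist}(z\mid F_g)\le\|z-x\|+\alpha^{-1}\operatorname{dist}(x\mid C)\le2(1+\alpha^{-1})|\langle g,z\rangle|.$$
So $g$ is sharp.

We next show that $N_C(0)$ spans a finite-dimensional space. Suppose it contains linearly independent unit vectors $g_1,g_2,\dots$, and let $Y_0$ be the kernel of $\sum_i2^{-i}g_i$. Each $g_i$ is non-positive on $C$, so each vanishes on $C\cap Y_0$.

For every $l$, the restrictions of $g_1,\dots,g_l$ to $Y_0$ have rank at least $l-1$, and finitely many unit vectors of $Y_0$ witness this. List all these vectors as $z_1,z_2,\dots$, and define the compact operator
$$A\colon\ell_2\to Y,\qquad Ax=\sum_j2^{-j}x_jz_j.$$
The vectors $A^*g_i$ span an infinite-dimensional subspace of $\ell_2$ orthogonal to $\Sigma=A^{-1}C$. Take an orthonormal sequence $(e_k)$ in this subspace. For each $t>0$,
$$\operatorname{dist}(te_k\mid\Sigma)\ge t,\qquad\operatorname{dist}(tAe_k\mid C)\le t\|Ae_k\|\to0.$$
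This contradicts Statement 1.

Hence $V=\bigcap_{g\in N_C(0)}\operatorname{Nul}g$ is closed and has finite codimension. Also $V\subset T_C(0)$, so $\operatorname{dist}(td\mid C)=o(t)$ as $t\downarrow0$ for each $d\in V$. The error bound for $t\mapsto td$ now forces $td\in C$ for some $t>0$. Thus the closed convex symmetric set $C\cap(-C)\cap V$ is absorbing in the Banach space $V$. By Baire's theorem it contains $V\cap\epsilon\mathbb B$ for some $\epsilon>0$.

2 ⇒ 3: Fix $r>0$, put $S=C\cap(y+r\mathbb B)$, and assume $\epsilon\le r$. The space $Z=\operatorname{span}(S-y)$ contains $V$, so it is closed and has finite codimension. Choose points of $S-y$ whose classes form a basis of $Z/V$. The convex hull of these points and $V\cap\epsilon\mathbb B$ has interior in $Z$. After a translation we may therefore assume that $S$ is a neighborhood of $0$ in $Z$. Its polar $S^\circ$, taken in $Z^*$, is bounded and weak* compact.

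We claim that, for some $\eta>0$,
$$\text{only finitely many extreme points }v\text{ of }S^\circ\text{ satisfy }\langle v,y\rangle>1-\eta. \tag{9}$$
Otherwise there are distinct extreme points $v_k$ with $\langle v_k,y\rangle\to1$. Since $y+(V\cap\epsilon\mathbb B)\subset S$,
$$\operatorname{dist}(v_k\mid V^\perp)=\big\|v_k|_V\big\|\le\epsilon^{-1}(1-\langle v_k,y\rangle)\to0.$$
The annihilator $V^\perp\subset Z^*$ is finite dimensional. Passing to a subsequence, we get $v_k\to g$ in norm, where $g\in S^\circ$, $\langle g,y\rangle=1$ and $v_k\ne g$.

Extend $g$ continuously to $Y$. The extension lies in $N_S(y)=N_C(y)$, so it is sharp. Put $F=F_g\cap S$. If $z\in S$ and $p\in F_g$, then moving $p$ toward $y$ through the distance $\max\{\|p-y\|-r,0\}\le\|p-z\|$ gives a point of $F$. Therefore $\operatorname{dist}(z\mid F)\le2\operatorname{dist}(z\mid F_g)$, and (8) gives $\alpha>0$ with
$$\alpha\operatorname{dist}(z\mid F)\le1-\langle g,z\rangle\qquad\forall\,z\in S.$$

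Choose $k$ so that $u=v_k-g$ satisfies $2\|u\|\le\alpha$. On $F$ we have $v_k\le1=g$, so $u\le0$ there. Consequently
$$\langle2u,z\rangle\le2\|u\|\operatorname{dist}(z\mid F)\le1-\langle g,z\rangle\qquad\forall\,z\in S.$$
Thus $g+2u\in S^\circ$, and $v_k$ is the midpoint of the distinct points $g$ and $g+2u$ of $S^\circ$. This contradiction proves (9).

By the bipolar and Krein–Milman theorems, $S$ is defined in $Z$ by the inequalities $\langle v,z\rangle\le1$ with $v$ extreme in $S^\circ$. Let $P\subset Z$ be defined by the finitely many inequalities singled out in (9), and $D_0\subset Z$ by the others. Since $S^\circ$ is bounded, $y$ is interior to $D_0$ in $Z$. Since $Z$ is closed and has finite codimension, $P$ is polyhedral in $Y$ and there is a continuous projection $\pi$ of $Y$ onto $Z$. Then (6) holds with $D=\pi^{-1}D_0$.

Finally, let $Y=\mathbb R^m$. Clearly 1 ⇒ 4. The proof of sharpness above used only maps of $m-1$ variables, so 4 ⇒ 2 with $V=\{0\}$. □

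Nonlinear maps require exactly one more condition.

**Theorem 3** *Let $C$, $Y$ and $y$ be as in Theorem 2. The following statements are equivalent.*

1. *The inclusion (1) has a bounded error bound whenever $h$ satisfies (2), is bounded on bounded sets, and takes the value $y$.*
2. *The same holds for those $h$ that are continuous polynomial maps of degree at most two.*
3. *The point $y$ is a partially polyhedral Slater point of $C$, and $N_C(y)\subset(C^\infty)^\perp$.*

*If $C$ is a cone in $\mathbb R^m$, they hold if and only if $y\in\operatorname{ri}C$.*

*Proof* The implication 1 ⇒ 2 is trivial. Assume 2. Theorem 2 gives the first half of 3. If the second half fails, there are $g\in N_C(y)$ and $d\in C^\infty$ with $\langle g,d\rangle<0$. The map $h(t)=y-t^2d$ satisfies (2), has $\Sigma=\{0\}$, and has residual at most $t^2\|d\|$. This contradicts 2.

If 3 holds, then (2) shows that $\langle g,h(\cdot)\rangle$ is affine for each $g\in N_C(y)$. Lemma 1 gives 1.

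For a cone in $\mathbb R^m$ we have $C^\infty=C$, and $N_C(y)\subset C^\perp$ holds exactly when $y\in\operatorname{ri}C$. Every such point satisfies Definition 1. □

In particular, for cones the set $\operatorname{ri}C$ in [4, Theorem 4] cannot be enlarged by a single point.

### 3.2 The multiplier bound beyond the polyhedral case

Let $C\subset\mathbb R^m$, and let $Z$ be the subspace parallel to its affine hull. For $z\in C$,
$$N_C(z)=Z^\perp+(N_C(z)\cap Z),$$
and the closed cone $N_C(z)\cap Z$ is pointed. An *extreme normal* at $z$ is a unit vector spanning an extreme ray of this cone. The extreme normals generate the cone [18, Theorem 18.5].

**Definition 2** The set $C$ has *facially isolated normals* if the following holds. Whenever $(z_k)$ is a bounded sequence in $C$, $v_k$ is an extreme normal at $z_k$, and $v_k\to g$ with $g\in N_C(z_k)$ for all $k$, we have $v_k=g$ for all large $k$.

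**Theorem 4** *For a non-empty closed convex set $C\subset\mathbb R^m$, the following statements are equivalent.*

1. *For every $n$ and every continuously differentiable $h\colon\mathbb R^n\to\mathbb R^m$ satisfying (2), the bound (5) holds on each bounded subset of $\Sigma$ with a single $\alpha>0$.*
2. *For every affine $h\colon\mathbb R^{m-1}\to\mathbb R^m$ and every $\bar x\in\Sigma$, the bound (5) holds with a single $\alpha>0$ at all $x\in\Sigma$ near $\bar x$.*
3. *The set $C$ has facially isolated normals.*

*Remark 2* Definition 2 holds for polyhedra and for planar sets, since there only finitely many extreme normals occur along each proper face. It holds for convex bodies with one unit normal at each boundary point, and it is preserved by Cartesian products. For all these sets, Theorems 1(A) and 4 show that a local error bound at $\bar x$ is equivalent to (4) near $\bar x$. Taking $z_k=0$ shows that a cone satisfies Definition 2 only if it is polyhedral, in agreement with [16].

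*Proof* The implication 1 ⇒ 2 is trivial.

2 ⇒ 3: Suppose Definition 2 fails. Passing to a subsequence, assume that $v_k\ne g$ for all $k$ and $z_k\to\bar z$. Let $A$ be a linear isometry of $\mathbb R^{m-1}$ onto $g^\perp$, and put $h(x)=\bar z+Ax$. All $z_k$ maximize $g$ over $C$, so $z_k=h(x_k)$ with $x_k\in\Sigma$ and $x_k\to0$.

We have $A^*v_k\to A^*g=0$. By (5), for large $k$ there are $u_k\in N_C(z_k)$ with $A^*u_k=A^*v_k$ and $u_k\to0$. Hence
$$v_k=u_k+t_kg,\qquad t_k\to1.$$
Both $g$ and $u_k$ lie in $N_C(z_k)\cap Z$. Since $v_k$ is extreme, $v_k=g$ as soon as $t_k>0$. This is a contradiction.

3 ⇒ 1: Choose $\hat x\in\operatorname{ri}\Sigma$, and put $y=h(\hat x)$, $N=N_C(y)$ and $H=h'(\hat x)$. Definition 2 with $z_k=y$ shows that there are finitely many extreme normals at $y$. So $N$ is polyhedral.

For $g\in N$, the convex function $\phi=\langle g,h(\cdot)\rangle$ attains its maximum over $\Sigma$ at the relative interior point $\hat x$. It is therefore constant on $\Sigma$. It follows that every $x\in\Sigma$ minimizes $\phi-\langle\nabla\phi(\hat x),\cdot\rangle$ over $\mathbb R^n$, so $\nabla\phi(x)=\nabla\phi(\hat x)$. Thus, for all $g\in N$ and $x\in\Sigma$,
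$$\langle g,h(x)-y\rangle=0,\qquad g\in N_C(h(x)),\qquad h'(x)^*g=H^*g. \tag{10}$$

Fix $r>0$ and let $\Sigma_r=\Sigma\cap(\hat x+r\mathbb B)$. We claim that there is $\delta>0$ such that, for $x\in\Sigma_r$, each extreme normal $v\notin N$ at $h(x)$ satisfies
$$\langle v,h(x)-y\rangle\ge\delta. \tag{11}$$
If not, there are $z_k\in h(\Sigma_r)$ and extreme normals $v_k\notin N$ at $z_k$ with $\langle v_k,z_k-y\rangle\to0$ and $v_k\to g$. For $c\in C$ we have $\langle v_k,c-y\rangle\le\langle v_k,z_k-y\rangle$, so $g\in N$. Then $v_k\ne g$, while $g\in N_C(z_k)$ by (10). This contradicts Definition 2.

Now let $x\in\Sigma_r$, $w\in N_C(h(x))$ and $p=h'(x)^*w$. Write $w=g+w'$, where $g\in N$ and $w'$ is a non-negative combination of extreme normals at $h(x)$ outside $N$. By (11), (10) and the convexity of $\langle w,h(\cdot)\rangle$,
$$\delta\|w'\|\le\langle w',h(x)-y\rangle=\langle w,h(x)-h(\hat x)\rangle\le\langle p,x-\hat x\rangle\le r\|p\|.$$
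With $M=\max_{\Sigma_r}\|h'\|$, it follows that
$$\|H^*g\|=\|p-h'(x)^*w'\|\le(1+Mr/\delta)\|p\|.$$
Since $N$ is polyhedral, Hoffman's theorem gives $g'\in N$ with $H^*g'=H^*g$ and $\|g'\|\le\kappa\|H^*g\|$, where $\kappa$ depends only on $H$ and $N$. By (10), the vector $g'+w'$ lies in $N_C(h(x))$ and is mapped to $p$ by $h'(x)^*$. Its norm is at most $[\kappa(1+Mr/\delta)+r/\delta]\,\|p\|$. This proves (5) on $\Sigma_r$. □

The next example shows that the number $m-1$ in Theorem 2 is optimal. It also shows that a point can guarantee the Abadie condition for every affine map without guaranteeing an error bound. Individual systems separating these two properties are known from [2, 15].

*Example 1* For each $m\ge3$ there is a compact convex set $C\subset\mathbb R^m$ containing $0$ with the following properties.

(a) Every affine $h\colon\mathbb R^n\to\mathbb R^m$ taking the value $0$ satisfies (4) on all of $\Sigma$.

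(b) Every such $h$ with $n\le m-2$ gives a global error bound.

(c) One such $h$ with $n=m-1$ has no local error bound at some solution.

Let $\gamma(s)=(1,s,\dots,s^{m-2})$, $a=\gamma(0)$ and $a_k=\gamma(1/k)/\|\gamma(1/k)\|$. Choose $0<\rho_k\le k^{-m}$ so that $2\rho_k$ is at most the distance from $a_k$ to $\{a\}\cup\{a_j\mid j\ne k\}$. Put $\beta_k=1-\rho_k^2/2$. For a unit vector $u$, the inequality $\langle a_k,u\rangle\le\beta_k$ is equivalent to $\|u-a_k\|\ge\rho_k$. In $\mathbb R^{m-1}\times\mathbb R$ define, for $j\ge0$,
$$C_j=\{(u,t)\mid0\le t\le1,\ \|u\|\le1+t,\ \langle a_k,u\rangle\le\beta_k+kt\ \text{ for }1\le k\le j\},$$
$$C=\bigcap_jC_j,\qquad C'=\{(u,t)\mid0\le t\le1,\ \|u-a/3\|\le2/3+t\}.$$
On $C'$ we have $\langle a_k,u\rangle\le1-\|a_k-a\|^2/6+t\le\beta_k+kt$. Hence $C'\subset C\subset C_0$.

The origin is a partially polyhedral Slater point of $C'$ and of each $C_j$, with $P=\{t\ge0\}$. So for affine $h$ taking the value $0$, the inclusions $h(x)\in C'$ and $h(x)\in C_j$ have bounded error bounds. By Theorem 1(A) they satisfy the Abadie condition.

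To prove (a), let $x\in\Sigma$ and $z=h(x)$. If $z\ne(a,0)$, then $C$ coincides near $z$ with some $C_j$, and (4) follows. If $z=(a,0)$, the normal cones to $C'$ and $C_0$ at $z$ are both generated by $(0,-1)$ and $(a,-1)$. They therefore equal $N_C(z)$, and
$$N_\Sigma(x)\subset N_{h^{-1}C'}(x)=h'(x)^*N_C(z).$$

For (b), the range of $h$ is a subspace of dimension at most $m-2$. Choose a unit vector $p$ with $\langle p,u\rangle=0$ for all $(u,t)$ in this range. The polynomial $\langle p,\gamma(s)\rangle$ is non-zero and has degree at most $m-2$. Hence there is $j$ such that $|\langle p,a_k\rangle|>\rho_k$ for all $k>j$. For these $k$, every $(u,t)\in C_0$ in the range of $h$ satisfies
$$\langle a_k,u\rangle\le\beta_k\|u\|\le\beta_k+kt.$$
Thus $\Sigma=h^{-1}C_j$. Since $C\subset C_j$, the bounded error bound passes from $C_j$ to $C$. It is global by Theorem 1(C).

For (c), take $h(u)=(u,0)$. Then $\operatorname{dist}(a_k\mid\Sigma)\ge1-\beta_k$, while $(a_k,(1-\beta_k)/k)\in C$. Since $a_k\to a\in\Sigma$, there is no local error bound at $a$.

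By (a) and Theorem 1(A), what fails in (c) is the uniformity of (5). All normal cones of $C$ are polyhedral, so that property cannot replace Definition 2 in Theorem 4.

### 3.3 Affine convex inclusions and global error bounds

Suppose $\mathbb B\subset C$. Then the inclusion $Ax\in C$ satisfies Robinson's estimate [17], which is (7) with $P=Y$:
$$\operatorname{dist}(x\mid\Sigma)\le\|x\|\operatorname{dist}(Ax\mid C). \tag{12}$$
Knowledge of $A$ and $C^\infty$ either turns the factor $\|x\|$ into a constant or yields no sublinear rate at all.

**Theorem 5** *Let $A\colon\mathbb R^n\to\mathbb R^m$ be linear with range $L$. Let $K\subset\mathbb R^m$ be a closed convex cone, and put $E=K\cap(-K)$. Consider the conditions*
$$\text{(i) }L+K=\mathbb R^m,\qquad\text{(ii) }L\cap K\subset E,\qquad\text{(iii) }\dim L\le\dim(L\cap E)+1.$$

1. *Suppose one of them holds. Then, for every closed convex $C$ with $C^\infty=K$ and every $b$ with $\Sigma\neq\emptyset$, a local error bound at each solution of $Ax+b\in C$ implies a global error bound.*
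2. *Suppose none of them holds, and let $\varphi\colon\mathbb R_+\to\mathbb R_+$ satisfy $\varphi(t)/t\to0$ as $t\to\infty$. Then there are a closed convex set $C\supset\mathbb B$ with $C^\infty=K$ and points $x_k$ with $\|x_k\|\to\infty$ such that*
$$\operatorname{dist}(x_k\mid A^{-1}C)\ge k\big(1+\varphi(\|x_k\|)\big)\operatorname{dist}(Ax_k\mid C)>0. \tag{13}$$
*In particular, $Ax\in C$ has a local error bound at each solution and no global error bound.*

*Remark 3* The condition $L\cap\operatorname{ri}K\ne\emptyset$ is not sufficient for Part 1, even when $K$ is polyhedral. Part 2 applies when $L$ is a plane in $\mathbb R^3$ and $K$ is a ray in $L$.

*Proof* Let $\Pi$ be the orthogonal projection onto $E^\perp$. The closed convex sets with recession cone $K$ are exactly the sets $C=C'+E$, where $C'\subset E^\perp$ is closed and convex with recession cone $\Pi K$. Moreover $\operatorname{dist}(z\mid C)=\operatorname{dist}(\Pi z\mid C')$. We may therefore replace $(A,K,\mathbb R^m)$ by $(\Pi A,\Pi K,E^\perp)$, and then restrict the map to the orthogonal complement of its kernel. So assume that $K$ is pointed and $A$ is injective. The three conditions become $L+K=\mathbb R^m$, $L\cap K=\{0\}$ and $n\le1$.

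1. The first two cases are Theorem 1(B) and (C). If $n\le1$, then $\Sigma$ is a closed interval. An error bound at an endpoint extends over the adjacent half-line by convexity of $f$.

2. Since the convex cone $L+K$ is not $\mathbb R^m$, there is a unit vector $w\in K^\circ$ with $A^*w=0$. The unit vectors $e$ with $Ae\in K$ form a closed subset of the sphere. This subset is non-empty because (ii) fails, and proper because $K$ is pointed. As $n\ge2$, the sphere is connected. So there is a unit vector $e$ with $d=Ae\in K\setminus\{0\}$ that is a limit of unit vectors mapped outside $K$.

Because $K$ is pointed, $K^\circ$ is the closure of its interior, and $\langle v,d\rangle<0$ for every $v\in\operatorname{int}K^\circ$.

We construct points $c_k$ and vectors $v_k\in\operatorname{int}K^\circ$ inductively. Suppose those with index less than $k$ have been chosen, and put
$$R_k=\max\{1,\|c_1\|,\dots,\|c_{k-1}\|\}.$$
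Choose a unit vector $e_k$ with
$$\|e_k-e\|\le1/k,\qquad Ae_k\notin K,\qquad\langle v_j,Ae_k\rangle<0\quad(j<k).$$
Next choose a unit vector $u_k\in\operatorname{int}K^\circ$ with $\theta_k=\langle u_k,Ae_k\rangle>0$. For $t_k>0$ define
$$x_k=t_ke_k,\qquad c_k=Ax_k-8R_kw,\qquad\epsilon_k=\frac{4R_k}{t_k\theta_k},\qquad v_k=w+\epsilon_ku_k.$$
Take $t_k\ge kR_k$ so large that $\epsilon_k\le1/2$, that $\langle v_j,c_k\rangle\le0$ for $j<k$, and that
$$\frac{t_k\theta_k}{2\|A\|}\ge8R_k\,k\,(1+\varphi(t_k)). \tag{14}$$

Set
$$C=\operatorname{cl}\big(\operatorname{conv}(\mathbb B\cup\{c_1,c_2,\dots\})+K\big).$$
Clearly $K\subset C^\infty$. Since $c_k/t_k\to d$, each $v\in\operatorname{int}K^\circ$ is bounded above on $C$. Hence $C^\infty\subset(\operatorname{int}K^\circ)^\circ=K$.

We now bound $v_k$ on $C$. From $\langle v_k,Ax_k\rangle=4R_k$ and $\langle v_k,w\rangle\ge1/2$ we get $\langle v_k,c_k\rangle\le0$. By construction, $\langle v_k,c_j\rangle\le0$ for $j>k$. The earlier points and $\mathbb B$ lie in $R_k\mathbb B$, and $\|v_k\|\le2$. Since $v_k\in K^\circ$, it follows that $\langle v_k,z\rangle\le2R_k$ on $C$.

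Thus every $x$ with $Ax\in C$ satisfies
$$2R_k\le\langle v_k,A(x_k-x)\rangle=\epsilon_k\langle u_k,A(x_k-x)\rangle\le\epsilon_k\|A\|\,\|x_k-x\|.$$
So $\operatorname{dist}(x_k\mid A^{-1}C)\ge t_k\theta_k/(2\|A\|)$, and in particular $Ax_k\notin C$. On the other hand, $\operatorname{dist}(Ax_k\mid C)\le\|Ax_k-c_k\|=8R_k$. Now (14) gives (13). The local error bounds follow from (12). □

Theorem 5 ranges over all convex sets with a given recession cone. It does not classify the pairs when $C$ must itself be a cone, which is the case that prompted the suggestion in [4]. In the conic counterexample given there [4, Example 1], the global error bound fails because it already fails for $b=0$. Our last example shows that this is not the only obstruction.

*Example 2* Let $Ax=(x_1,x_2,0,0)$ for $x\in\mathbb R^2$, and let
$$C=\{z\in\mathbb R^4_+\mid z_1/j^2+z_2+2^jz_3\ge2z_4/j,\quad j=1,2,\dots\}.$$
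For *every* $b$, the inclusion $Ax+b\in C$ has a local error bound at each solution, and for $b=0$ it has a global one. For $b=(0,0,0,1)$ it is feasible and has no global error bound.

Indeed, feasibility forces $b_3,b_4\ge0$. If $b_4=0$, then
$$\operatorname{dist}(x\mid\Sigma)=\operatorname{dist}(Ax+b\mid\mathbb R^4_+)\le f(x).$$
If $b_4>0$ and $z=Ax+b\in C$, then $z_2+z_3>0$. Near $z$, all but finitely many of the inequalities are then redundant on $\mathbb R^4_+$, and Hoffman's theorem gives a local error bound.

Now let $b=(0,0,0,1)$, so that $(0,2)\in\Sigma$, and put $x^k=(k,0)$. The $k$th inequality gives $\operatorname{dist}(x^k\mid\Sigma)\ge1/(2k)$. The point $(k,0,2^{1-k/2},1)$ lies in $C$: the first term suffices for $j\le k/2$, and the third for $j>k/2$. Hence $f(x^k)\le2^{1-k/2}$. The best modulus in (3) on $k\mathbb B$ therefore tends to zero at least exponentially fast.
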